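# TVERBERG COLOURINGS ARE HARD TO COUNT

Claude

*Autonomous unpublished manuscript*

Any $n=(k-1)(d+1)+1$ points in $\mathbb R^d$ can be split into $k$ parts whose convex hulls meet. Bárány and Onn reduced the counting of these partitions to the counting version of colourful linear programming. We show that this special case is already hard, even for generic sets of exactly $n$ rational points given in binary. For such sets, counting is $\#P$-complete for every fixed $k\ge3$ and for every fixed $d\ge3$, while it takes polynomial time if $k=2$ or $d\le2$. In each of the hard cases it is $co\mathcal{NP}$-hard to decide whether the count equals $((k-1)!)^d$, the number in Sierksma's conjecture. Moreover, there is an absolute constant $c>1$ such that, for every fixed $k\ge3$, it is $\mathcal{NP}$-hard to distinguish sets attaining Sierksma's number from sets with at least $c^n$ times as many partitions. No set has $e^n$ times as many.

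**1. Introduction.** A colouring of a finite set $S\subset\mathbb R^d$ with $k$ colours is a *Tverberg $k$-colouring* if some point lies in the convex hull of every colour class. Tverberg (1966) showed that one exists whenever $S$ has

$$n=(k-1)(d+1)+1$$

points. Let $T(S)$ be the number of Tverberg $k$-colourings, counted up to renaming the colours. Call a set of exactly $n$ points *generic* if no $d+1$ of its points lie on a hyperplane and no proper subset has a Tverberg $k$-colouring. We study the following problem.

**Generic Tverberg counting problem.** Given $k$, $d$ and a generic set $S\subset\mathbb Q^d$ of $n$ points with coordinates in binary, compute $T(S)$.

Bárány and Onn (1997, §7) posed the problems of deciding, finding and counting Tverberg colourings. Their Theorem 7.2, based on Sarkaria (1992), reduces each to the corresponding problem of colourful linear programming, whose counting version is $\#P$-complete by their Theorem 5.4. The instances produced are very special, so one may hope to do better than the reduction suggests.

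For the decision problem this hope fails: Onn (2001) encoded edge colourings of cubic graphs as Tverberg 3-colourings. Teng (1991) had shown that testing a prescribed Tverberg point is $\mathcal{NP}$-complete. Onn's sets, however, are degenerate and have fewer than $n$ points. With $n$ points, existence is guaranteed, and Hajiaghayi (2026) has recently given an algorithm that finds a Tverberg colouring in expected polynomial time. We know of no earlier hardness result for counting on generic sets of this size.

The count itself has a long history. Sierksma (1979) conjectured that $T(S)\ge((k-1)!)^d$ and gave sets with equality. We call $((k-1)!)^d$ *Sierksma's number*. Further sets attaining it were found by White (2017) and by Bukh, Loh, and Nivasch (2017). For lower bounds see Vučić and Živaljević (1993), Hell (2008), and Blagojević and Blagojević (2026). Nothing below depends on the truth of the conjecture.

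Our results all concern generic sets of $n$ points.

- **Theorems 5.2 and 5.3.** For every fixed $k\ge3$, and also for every fixed $d\ge3$, computing $T(S)$ is $\#P$-complete, and deciding whether it equals Sierksma's number is $co\mathcal{NP}$-hard.

- **Theorem 5.5.** If $k=2$ or $d\le2$, then $T(S)$ can be computed in polynomial time.

- **Theorem 6.2.** There is an absolute constant $c>1$ such that, for every fixed $k\ge3$, it is $\mathcal{NP}$-hard to distinguish between
$$T(S)=((k-1)!)^d\qquad\text{and}\qquad T(S)\ge c^n((k-1)!)^d .$$

The last gap is best possible up to the value of $c$, uniformly in $k$. Indeed,

$$\frac{T(S)}{((k-1)!)^d}\le\frac{k^n}{k!\,((k-1)!)^d}=\Big(\frac{k^k}{k!}\Big)^{d+1}<e^n .$$

It follows that, unless $\mathcal{NP}=co\mathcal{NP}$, the sets attaining Sierksma's number have no characterization by polynomial time checkable certificates. This way of viewing equality cases follows Chan and Pak (2024). We also show unconditionally that, for fixed $k\ge3$, these sets have $2^{\Theta(d^3)}$ different families of Tverberg colourings (Theorem 3.4).

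The method is to use a Tverberg colouring as a computation. After preliminaries in §2, we build in §3 configurations in which each coordinate computes a minimum. If no minimum is ever tied, the count is exactly Sierksma's number. In §4 a small feedback turns a tie into additional colourings. Exact counting is treated in §5, approximate counting in §6, and remaining questions in §7.

**2. Balanced colourings and their stability.** Except in Theorem 5.5 we assume $k\ge3$. Put $r=k-1$ and $[k]=\{1,\dots,k\}$. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$ and $\mathbf 1$ their sum. Write $x\equiv y$ if $x-y$ is a multiple of $\mathbf 1$. Let $\pi(x)=(x_1-x_k,\dots,x_r-x_k)$ and $f_j=\pi(e_j)$.

Let $V=(v_1,\dots,v_n)$ be a list of vectors in $\mathbb Q^{d+1}$, with repetitions allowed and coordinates numbered $0,\dots,d$. Give each vector a colour $c(i)\in[k]$ and a weight $\lambda_i\ge0$, the weights not all zero. The *output* of the $i$th vector is $X_i=\lambda_ie_{c(i)}$. The weighted colouring is *balanced* if

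$$\sum_{i=1}^n v_{i\ell}X_i\equiv0\qquad(\ell=0,\dots,d).\tag{1}$$

Thus all colour classes have the same weighted sum. Equivalently, $\sum_i\lambda_i\,v_i\otimes f_{c(i)}=0$ in $\mathbb R^{n-1}$. This is Sarkaria's transformation in the form given by Bárány and Onn. If $v_i=(1,p_i)$, the colourings that admit balancing weights are exactly the Tverberg colourings of the points $p_i$.

Call $V$ *regular* if every balanced weighted colouring has all weights positive. Call $m+1$ points of $\mathbb R^m$ *firm* if every expression of $0$ as their convex combination has all coefficients positive. So $V$ is regular precisely when the points $v_i\otimes f_{c(i)}$ are firm for every colouring.

**PROPOSITION 2.1.** *A list of $m+1$ points in $\mathbb R^m$ is firm if and only if its convex hull either misses or contains some ball $B(0,\delta)$, $\delta>0$. Moving each point by less than $\delta$ preserves firmness and does not change whether the hull contains $0$. For a firm list, a convex combination giving $0$ is unique if it exists.*

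**PROOF.** Suppose the list is firm and its hull contains $0$. An affine dependency would allow us to make a coefficient vanish. Hence the points form a simplex with $0$ in its interior, and the combination is unique. The converse is clear, as is the case where the hull misses $0$. If the hull contains the ball, its support function is at least $\delta$ on unit vectors. It remains positive after the move, so $0$ remains interior. $\square$

**LEMMA 2.2.** *From a regular list $V$ one can construct in polynomial time a generic set $S\subset\mathbb Q^d$ whose Tverberg colourings are exactly the colourings of $V$ that admit balancing weights.*

**PROOF.** If $0\in\operatorname{conv}(V)$, then at most $d+2<n$ of the vectors are positively dependent. Giving them one colour contradicts regularity. So linear programming finds a functional positive on $V$. After a change of coordinates and positive rescalings, we may assume $v_i=(1,p_i)$.

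Propositions 4.1 and 4.2 of Bárány and Onn (1997) state the following for points in $\mathbb Q^{n-1}$ of total bit size $L$. If $0$ is outside their hull, or interior to it, then the ball $B(0,2^{-3nL})$ is respectively disjoint from the hull or contained in it. Hence Proposition 2.1 applies to all colourings with one computable $\delta$ of polynomial bit size.

Replace $p_i$ by $p_i+\tau(i,i^2,\dots,i^d)$. The affine determinant of any $d+1$ points is a polynomial in $\tau$ whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients have polynomial bit size. By the standard bound on roots, a sufficiently small $\tau>0$ of polynomial bit size makes all these determinants nonzero. We also take it small enough that every $v_i\otimes f_j$ moves by less than $\delta$. $\square$

We write $T(V)$ for $T(S)$. It now suffices to construct regular lists.

**3. Triangular systems.** Divide the $n=k+rd$ indices into a *frame* of size $k$ and *blocks* $I_1,\dots,I_d$ of size $r$. Let coordinate $0$ equal $1$ on the frame and $0$ elsewhere. For $\ell\ge1$, specify coordinate $\ell$ by writing its equation (1) as

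$$\sum_{i\in I_\ell}X_i\equiv b_\ell ,\tag{2}$$

where the *target* $b_\ell$ is any prescribed rational linear combination of the outputs. We call such a list a *system*.

The equation for coordinate $0$ leaves two possibilities. In the first, the frame has $k$ different colours and equal positive weights. Renaming colours and scaling, we may take its outputs to be $e_1,\dots,e_k$. The frame then contributes to each target a constant vector, which we can prescribe freely. A *solution* is an assignment of colours and nonnegative weights to the blocks that satisfies (2) with these constants.

In the second possibility, all frame weights vanish. The blocks then satisfy the *homogeneous equations*, in which the constants are deleted. Together with the uniqueness in Proposition 2.1, this gives the following.

**PROPOSITION 3.1.** *Suppose the homogeneous equations force all weights to vanish, and every solution has positive weights. Then the system $V$ is regular, and $T(V)$ is its number of solutions.* $\square$

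The *spread* of $b\in\mathbb R^k$ is $\max_jb_j-\min_jb_j$.

**LEMMA 3.2.** *A block satisfies (2) with target $b$ if and only if its outputs sum to $b-(\min_j b_j)\mathbf 1$. In particular, its total weight in any colour is at most the spread of $b$. If the minimum is attained only at $m$, there are exactly $r!$ possibilities: the block is coloured bijectively by $[k]\setminus\{m\}$, and colour $j$ has weight $b_j-b_m>0$.*

**PROOF.** The sum of the outputs is nonnegative. It has a zero coordinate, since $r$ vectors cannot use all $k$ colours. This proves the first assertion. If the minimum is unique, the sum has $r$ positive coordinates, and each needs its own vector. $\square$

A system is *triangular* if each target involves only constants and outputs of earlier blocks. Applying the lemma block by block gives:

**PROPOSITION 3.3.** *Suppose that each target of a triangular system has a unique minimum, for every solution of the earlier blocks. Then the system is regular and $T(V)=(r!)^d$.* $\square$

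The use of $r$ points for each coordinate goes back to the examples of Sierksma (1979) and White (2017). What we exploit is the freedom to choose the targets. Here is a first consequence.

**THEOREM 3.4.** *Fix $k\ge3$. Generic labelled sets attaining Sierksma's number have $2^{\Omega(d^3)}$ different families of Tverberg colourings. All generic labelled sets together have $2^{O(d^3)}$ such families.*

**PROOF.** Give the first $m=\lfloor d/2\rfloor$ blocks the target $\mathbf 1-e_1$. Their first outputs $X_1,\dots,X_m$ range independently over $e_2,\dots,e_k$. For each further block choose a Boolean threshold function, defined by $\sum_uw_ux_u>w_0$ with integers $w_1,\dots,w_m$ and $w_0\in\mathbb Z+\frac12$. Give that block the target $\sum_uw_uX_u+\beta$, with $\beta\in\mathbb Q^k$ chosen as follows.

Its coordinates have different fractional parts, so the minimum is always unique. The difference $\beta_2-\beta_3$ is within $1/2$ of $\sum_uw_u-2w_0$. The other coordinates are so large that the minimum is at $2$ or $3$.

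Let $X_u=e_2$ encode $x_u=1$ and $X_u=e_3$ encode $x_u=0$. The block then omits colour $3$ exactly when $\sum_uw_ux_u>w_0$. Thus the family of colourings determines all $d-m$ functions. There are at least $2^{m(m-1)/2}$ threshold functions (see Muroga 1971), and the lower bound follows from Proposition 3.3 and Lemma 2.2.

For a generic set, the family is determined by the signs of the maximal minors of the matrices with columns $(1,p_i)\otimes f_{c(i)}$. These are $nk^n$ polynomials of degree at most $n$ in $nd$ variables. By Pollack and Roy (1993), $s$ polynomials of degree at most $D$ in $\nu\le s$ variables have $(O(Ds/\nu))^\nu$ sign patterns. This gives the upper bound. $\square$

**4. Turning a tie into additional colourings.** Consider two blocks $Q$ and $P$, and let $p$ be the first vector of $P$. Let $z\in\mathbb Z^k$ and $a_q\in\mathbb Z$ for $q\in Q$. Suppose all $|z_j|$ and $|a_q|$ are at most $H$, where $H\ge1$. Put $\eta=1/(100H^2)$, and prescribe the targets

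$$b_Q=\mathbf 1-e_3-\eta X_p,\qquad b_P=z+\sum_{q\in Q}a_qX_q-\frac\eta2e_2 .\tag{3}$$

Only the term $\eta X_p$ violates triangularity.

For a bijection $\sigma:Q\to[k]\setminus\{3\}$, put $\alpha_j=a_{\sigma^{-1}(j)}$ and

$$b^\sigma=z+\sum_{j\ne3}\alpha_je_j .$$

Call $\sigma$ *plain* if $b^\sigma$ has a unique minimum. Call it *critical* if the minimum is attained exactly at $1$ and $2$, and $\alpha_1=0$, $\alpha_2=1$.

**LEMMA 4.1.** *Suppose every $\sigma$ is plain or critical, and exactly $C$ are critical. Then the two blocks have*

$$(r!)^2+C\,(r-1)!$$

*solutions, all with positive weights. The first two vectors of $P$ share a colour in some solution if and only if $C>0$. If $z$ and the other constants are deleted from (3), all weights must vanish.*

**PROOF.** Let $p$ have colour $i$ and weight $s$. The spread of $b_Q$ is at most $1+\eta s$. Two applications of Lemma 3.2 give

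$$s\le 2H+2H(1+\eta s)+\eta/2,$$

so $s<5H$. Without the constants, the same argument gives $s\le2H\eta s$. In that case $s=0$, so the weights of $Q$ vanish, and then so do those of $P$.

Return to (3). Since $\eta s<1$, the target $b_Q$ has its unique minimum at $3$. Hence $Q$ is coloured by some bijection $\sigma$, and its weights are positive and determined by $i$ and $s$. If $i=3$, they all equal $1+\eta s$. Otherwise colour $i$ has weight $1-\eta s$ and the others have weight $1$. Therefore $b_P$ equals

$$b(i,s)=b^\sigma-\frac\eta2e_2+\eta s\,g_i,\qquad g_3=\sum_{j\ne3}\alpha_je_j,\qquad g_i=-\alpha_ie_i\quad(i\ne3).$$

For $0\le s\le5H$, this differs from the integer vector $b^\sigma$ by less than $1/10$ in each coordinate. We count the solutions for each $\sigma$, using the following observation.

$(*)$ Suppose $i\ne m$, and $b(i,s)$ has its unique minimum at $m$ for all $s\in[0,5H]$. Then each bijection $P\to[k]\setminus\{m\}$ taking $p$ to $i$ gives exactly one solution, and its weights are positive.

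Indeed, by Lemma 3.2 the only remaining condition is $s=b_i(i,s)-b_m(i,s)$. The right side maps $[0,5H]$ into $(0,5H]$. It is affine in $s$, with slope of absolute value at most $2H\eta<1$, so it has exactly one fixed point.

If $\sigma$ is plain, then $b(i,s)$ always has its unique minimum where $b^\sigma$ does. By $(*)$ there are $r!$ solutions.

Now let $\sigma$ be critical. The coordinates $3,\dots,k$ of $b(i,s)$ exceed the first two, and

$$b_2(i,s)-b_1(i,s)=\begin{cases}\eta(s-\frac12)&\text{if } i=3,\\ -\eta(s+\frac12)&\text{if } i=2,\\ -\eta/2&\text{otherwise.}\end{cases}$$

For $i\ne3$ the unique minimum is at $2$. By $(*)$ these values of $i$ give $r!-(r-1)!$ solutions.

For $i=3$, the difference $\Delta=b_3(3,s)-b_1(3,s)=b^\sigma_3-b^\sigma_1$ is a positive integer independent of $s$. If $s\ne\frac12$, the minimum is unique, so $P$ is coloured injectively and $s\ge\Delta\ge1$. Hence the minimum is at $1$ and $s=\Delta$. Each bijection $P\to[k]\setminus\{1\}$ taking $p$ to $3$ gives such a solution, and there are $(r-1)!$ of them.

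Finally let $i=3$ and $s=\frac12$. The outputs of $P$ must sum to a vector whose positive coordinates are exactly $3,\dots,k$. Colour $3$ still needs weight $\Delta-\frac12>0$. So the other $k-2$ vectors of $P$ must take the colours $3,\dots,k$ bijectively, with determined positive weights. This gives another $(r-1)!$ solutions.

A critical $\sigma$ thus has $r!+(r-1)!$ solutions. Only those of the last kind repeat a colour in $P$, and any other vector of $P$ can be the partner of $p$. $\square$

**5. The complexity of exact counting.** Here $\#P$-completeness refers to polynomial time Turing reductions. Membership in $\#P$ is clear, since a colouring can be tested by linear programming. For fixed $k$ we reduce from the following problem.

**Tight cut problem.** Given are a loopless multigraph $(U,E)$ and an integer $K$ such that every $r$-colouring of $U$ has at most $K$ bichromatic edges. Determine the number $N$ of colourings with exactly $K$ such edges.

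For every fixed $r\ge2$, deciding $N>0$ is $\mathcal{NP}$-hard and computing $N$ is $\#P$-hard. For $r\ge3$, take $K=|E|$ to obtain graph colouring (Garey and Johnson 1979; Jaeger, Vertigan, and Welsh 1990). For $r=2$, start from monotone not-all-equal 3-satisfiability (Garey and Johnson 1979; Creignou and Hermann 1996). Replace each clause by a triangle, omitting loops, and let $K$ be twice the number of clauses.

Put $q=|U|+|E|$. We build a triangular system of $q$ blocks, called the *switch*. Each vertex $u$ has a block with target $\mathbf 1-e_1$ and first output $X_u$. Each edge $uv$, oriented arbitrarily, has a block with target $X_u-2X_v$ and first output $Y_{uv}$. The *signal* is

$$Z=\sum_{uv\in E}Y_{uv}-(|E|+K)e_1 .$$

**LEMMA 5.1.** *The switch has $(r!)^q$ solutions, all with positive weights. Exactly $N((r-1)!)^q$ of them have $Z=0$. In all the others $Z$ is an integer vector satisfying*

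$$Z_1\le-1,\qquad Z_2,\dots,Z_k\ge0,\qquad Z_2+\dots+Z_k\le3|Z_1|.\tag{4}$$

**PROOF.** We have $X_u=e_{\chi(u)}$ for a colouring $\chi:U\to\{2,\dots,k\}$. The target of the edge $uv$ has its unique minimum at $\chi(v)$, so Proposition 3.3 applies. All weights in an edge block belong to $\{1,2,3\}$. Colour $1$ has weight $2$ if the edge is bichromatic and weight $1$ otherwise.

Suppose $\chi$ has $K'$ bichromatic edges, and $h$ of the outputs $Y_{uv}$ have a colour other than $1$. Then

$$-Z_1\ge K-K'+h,\qquad Z_2+\dots+Z_k\le3h.$$

So (4) holds unless $K'=K$ and $h=0$, in which case $Z=0$. Prescribing the colour of the first vector leaves $(r-1)!$ choices in each block. $\square$

A *detector of size $t$ and gain $\gamma$* consists of $t$ further blocks, whose targets involve constants, $Z$, and the detector's own outputs. We require that:

- its homogeneous equations, with $Z=0$, force its weights to vanish;
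- for every signal of the switch, all its solutions have positive weights;
- it has $(r!)^t$ solutions if $Z\ne0$, and $\gamma(r!)^t$ solutions if $Z=0$.

Attach $m$ copies of a detector to the switch. Once a solution of the switch is fixed, the copies are independent. By Proposition 3.1 the resulting system is regular, with $d=q+mt$ and

$$T(V)=(r!)^d\big(1+Nr^{-q}(\gamma^m-1)\big).\tag{5}$$

**THEOREM 5.2.** *Fix $k\ge3$. From an instance of the tight cut problem one can construct in polynomial time a generic set $S\subset\mathbb Q^{d}$, $d=q+2$, with*

$$T(S)=((k-1)!)^d+N\,((k-2)!)^d .$$

*Hence, for generic sets, computing $T(S)$ is $\#P$-complete, and deciding whether it equals Sierksma's number is $co\mathcal{NP}$-hard.*

**PROOF.** Use (3) with

$$z=3Z+(0,-1,1,\dots,1),\qquad H=9(|E|+K)+1.$$

Give the first vector of $Q$ coefficient $1$ and the others coefficient $0$.

If $Z\ne0$, then $b_1^\sigma\le-2$ and all other coordinates are at least $-1$. So every $\sigma$ is plain. If $Z=0$, the $(r-1)!$ bijections taking the first vector of $Q$ to $2$ are critical, and the others are plain. By Lemma 4.1 this is a detector of size $2$ and gain $1+r^{-2}$. Apply (5) with $m=1$, and then Lemma 2.2. $\square$

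When $k$ is allowed to grow, a single block chooses a permutation of many numbers, and three blocks suffice.

**THEOREM 5.3.** *Fix $d\ge3$, and let $k$ be part of the input. For generic sets, computing $T(S)$ is $\#P$-complete, and deciding whether it equals Sierksma's number is $co\mathcal{NP}$-hard.*

**PROOF.** We reduce from numerical three-dimensional matching. Put $k=m+3$. Given are positive integers $x_1,\dots,x_m$, $y_1,\dots,y_m$ and $c_4,\dots,c_k$ with $\sum x_i+\sum y_i=\sum c_j$. Let $N$ be the number of pairs of bijections $\varphi,\psi:\{4,\dots,k\}\to[m]$ satisfying

$$x_{\varphi(j)}+y_{\psi(j)}=c_j\qquad(j=4,\dots,k).$$

Deciding $N>0$ is $\mathcal{NP}$-complete (Garey and Johnson 1979), and computing $N$ is $\#P$-complete (Bosboom et al. 2020).

Take three blocks $A,Q,P$, each of size $r=m+2$. The target of $A$ is $\mathbf 1-e_3$. Assign the *values* $x_1,\dots,x_m,0,0$ to the vectors of $A$, and $y_1,\dots,y_m,0,0$ to those of $Q$. Let $q^*$ be the last vector of $Q$, and put $M=2k+4$. In (3), let $a_{q^*}=1$, let every other vector of $Q$ have coefficient $M$ times its value, and let

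$$z=M\sum_{i\in A}\operatorname{value}(i)X_i+(0,\,-1,\,1,\;8-Mc_4,\;\dots,\;2k-Mc_k).$$

We may take $H=2M\sum_jc_j$.

Fix a solution of $A$ and a bijection $\sigma$. For $j\ne3$, let $u_j$ be the total value of the two vectors of $A\cup Q$ coloured $j$. Then

$$b^\sigma=\big(Mu_1,\;Mu_2-1,\;1,\;M(u_4-c_4)+8,\;\dots,\;M(u_k-c_k)+2k\big)+e_{\sigma(q^*)} .$$

Suppose $u_j<c_j$ for some $j\ge4$. That coordinate is at most $-3$, whereas the first three are at least $-1$. The coordinates $4,\dots,k$ are distinct modulo $M$, so $\sigma$ is plain.

Otherwise, comparing totals shows that $u_j=c_j$ for all $j\ge4$, and $u_1=u_2=0$. The vectors of positive value thus describe a matching. The first three coordinates of $b^\sigma$ are $(1,-1,1)$ if $\sigma(q^*)=1$, and $(0,0,1)$ if $\sigma(q^*)=2$. All later coordinates are positive. In the first case $\sigma$ is plain, and in the second it is critical.

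The two vectors of value zero in $A$ can be interchanged, so there are $2N$ critical choices in all. By Lemma 4.1 and Proposition 3.1, the system is regular and

$$T(V)=(r!)^3+2N(r-1)! .$$

For $d>3$, add $d-3$ blocks with target $\mathbf 1-e_1$, each of which multiplies the count by $r!$. Lemma 2.2 completes the reduction. $\square$

The two constructions, with the second assertion of Lemma 4.1, also show that one side condition makes the search problem hard.

**COROLLARY 5.4.** *For every fixed $k\ge3$, and for every fixed $d\ge3$, it is $\mathcal{NP}$-complete to decide whether two given points of a generic set share a colour in some Tverberg $k$-colouring.* $\square$

The number $3$ cannot be lowered in either theorem.

**THEOREM 5.5.** *For generic sets with $k=2$ or $d\le2$, the number $T(S)$ can be computed in polynomial time.*

**PROOF.** If $k=2$, the Radon partition is unique. If $d=1$, the median forms one class, and the points on its left are paired with those on its right. This gives $(k-1)!$ partitions.

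Let $d=2$. We use the standard classification of planar Tverberg partitions (see Hell 2008). By genericity and Carathéodory's theorem, every class has at most three points. So all classes are triples, except for one singleton or two pairs. Enumerate the $O(n^4)$ choices of these small classes, discarding pairs of disjoint segments. Each choice determines the common point $x$. It remains to count the partitions of the other points into triangles containing $x$.

By genericity, $x$ is interior to every triangle in such a partition. We may therefore move it by $(\tau,\tau^2)$, for a small $\tau>0$ of polynomial bit size, without changing the count. Now $x$ lies on no line through two of the points. Choose a line through $x$ that misses the points, and label them $+$ or $-$ according to their side. Reflect the negative points through $x$, and sort all points by angle. A triple of original points contains $x$ in its hull exactly when its labels alternate in this order.

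We must thus count the partitions of a word into subsequences $+-+$ and $-+-$. Scan the word, recording how many unfinished subsequences have each of the shapes $+$, $-$, $+-$ and $-+$. A letter $+$ either starts a subsequence or extends one of shape $-$ or $+-$. The number of possible extensions is read from the record, and the letter $-$ is treated symmetrically. There are $O(n^4)$ records, so dynamic programming gives the count in polynomial time. $\square$

**6. Hardness of approximate counting.** Repeating the detector of Theorem 5.2 already gives an exponential gap for each $k$. For a gap $c^n$ with $c$ independent of $k$, we need a detector of bounded size whose gain is exponential in $k$.

**LEMMA 6.1.** *Let $t=4096$. For each $r\ge8t^2$ there is a detector of size $t$ and gain at least $2^{r/(16t)}$. It depends only on $r$.*

**PROOF.** Consider lists $W$ of $rt$ vectors $w_i\in\mathbb R^t$, with equations

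$$\sum_iw_{i\ell}X_i\equiv B_\ell\qquad(\ell=1,\dots,t).\tag{6}$$

Here $B$ is a $t\times k$ matrix with rows $B_\ell$. Call $(W,B)$ *good* if, for every colouring, the $rt$ points $w_i\otimes f_{c(i)}$ together with $-(\pi(B_1),\dots,\pi(B_t))$ are firm in $\mathbb R^{rt}$. This means that the homogeneous equations force zero weights and that all solutions of (6) have positive weights. By Proposition 2.1, good pairs form an open set on which the number of solutions is locally constant. Positive scaling of $B$ affects neither goodness nor this number.

*Nonzero signals.* Let $u_1,\dots,u_t$ be the unit vectors of $\mathbb R^t$, and let $u$ be their sum. Let $W^0$ consist of $t$ blocks, the $\ell$th containing $r$ copies of $u_\ell$. Write $[Z]$ for the matrix all of whose rows are $Z$. By Lemma 3.2, $(W^0,[Z])$ is good with $(r!)^t$ solutions for every $Z$ in the compact set

$$\mathcal C=\{Z:\ Z_1=-1,\quad Z_2,\dots,Z_k\ge0,\quad Z_2+\dots+Z_k\le3\}.$$

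Hence there is an $\epsilon>0$ such that the same holds for every pair whose entries are within $\epsilon$ of those of some $(W^0,[Z])$, $Z\in\mathcal C$.

Fix a rational $\theta$ with $0<\theta<\min(\epsilon,1/t)$. Define $W$ by replacing $\lfloor r/2\rfloor$ vectors of block $\ell$ with $u_\ell+\theta u$, and the others with $u_\ell-\theta u$. Call these the *plus* and *minus* vectors.

*A right side with many solutions.* Put $h=t\lfloor r/(8t^2)\rfloor$, so that $r/(16t)\le h\le r/(8t)$. Declare $h$ of the colours $2,\dots,k$ *special* and the other $r-h$ *ordinary*. Divide the special colours into groups of $t$, and index each group by $1,\dots,t$. Define $B^0$ by its columns. The column of colour $1$ is zero, that of an ordinary colour is $u$, and that of a special colour of index $\ell$ is $u-u_\ell$.

Consider colourings of the following form.

- Colour $1$ is unused.
- An ordinary colour takes one vector from every block.
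- A special colour of index $\ell$ takes nothing from block $\ell$. It takes a plus and a minus vector from one other block, and one vector from each of the remaining $t-2$ blocks. Exactly half of these $t-2$ vectors are plus vectors.

Each nonempty class is a basis of $\mathbb R^t$ that represents its column of $B^0$ with positive weights. For an ordinary class whose signs sum to $\kappa$, the determinant is $1+\theta\kappa>0$, and all weights are $1/(1+\theta\kappa)$. For a special class, give the pair weights $1/2$ and the other vectors weight $1$. Its span contains $u$, hence every $u_j$ with $j\ne\ell$, and so is $\mathbb R^t$. Thus each of these colourings gives a positive solution of (6), which persists under small changes of $B^0$.

To count them, first choose in each group a derangement of $[t]$, which tells each special colour where to take its pair. Every block then supplies exactly $h$ vectors to special colours. There are at least $t!/3\ge(t/e)^t$ derangements per group. Each special colour has

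$$\binom{t-2}{(t-2)/2}\ge\frac{2^{t-2}}{\sqrt{2t}}$$

choices of signs. Next select the $th$ actual vectors for the special colours. Each selection has at least

$$\lfloor r/2\rfloor-h\ge\frac r2-2h\ge\frac r2\Big(1-\frac1{2t}\Big)$$

possibilities. Finally, the remaining vectors can be given to the ordinary colours in $((r-h)!)^t\ge(r!)^tr^{-th}$ ways. Since $(1-1/(2t))^t\ge1/2$, the total is at least

$$(r!)^t\Big(\frac te\cdot\frac1{4\sqrt{2t}}\cdot\frac12\Big)^h=(r!)^t\Big(\frac{\sqrt t}{8\sqrt2\,e}\Big)^h\ge2^h(r!)^t .$$

*The detector.* Move $B^0$ slightly to a rational $B^*$, keeping all these solutions. Choose it so that its image in $\mathbb R^{rt}$ lies in no subspace spanned by fewer than $rt$ of the points $w_i\otimes f_j$. Then no solution has a zero weight. The homogeneous equations for $W$ force zero weights by the choice of $\theta$. So $(W,B^*)$ is good.

Take an integer $L$ such that all entries of $B^*/L$ have absolute value less than $\epsilon$. Use (6) with $B=B^*+L[Z]$. These equations have the form (2), with the terms containing $\theta$ moved into the targets. If $Z=0$, there are at least $2^h(r!)^t$ solutions. If $Z$ satisfies (4), then $Z/|Z_1|\in\mathcal C$. Dividing $B$ by $L|Z_1|$ shows that the pair is good, with exactly $(r!)^t$ solutions. $\square$

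We now amplify by repetition, in the manner of Jerrum, Valiant, and Vazirani (1986).

**THEOREM 6.2.** *There is an absolute constant $c>1$ such that, for every fixed $k\ge3$, it is $\mathcal{NP}$-hard to distinguish generic sets with $T(S)=((k-1)!)^d$ from generic sets with $T(S)\ge c^n((k-1)!)^d$.*

**PROOF.** For $r\ge2^{27}$, use the detector of Lemma 6.1. For the finitely many smaller $r$, use the detector of size $2$ and gain $1+r^{-2}$. In every case the size $t$ and gain $\gamma$ satisfy $\gamma\ge c_0^{\,rt}$ for one absolute constant $c_0>1$. Put $c=\sqrt{c_0}$.

Attach $m$ copies to the switch, so that $n=k+rq+rtm$. If $N=0$, then (5) gives Sierksma's number exactly. If $N>0$, then, since $N\le r^q$, it gives

$$\frac{T(V)}{(r!)^d}\ge r^{-q}\gamma^m\ge r^{-q}c^{\,2rtm}.$$

This is at least $c^n$ when $m$ is a sufficiently large multiple of $q$, the factor depending only on $k$. Apply Lemma 2.2. $\square$

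**COROLLARY 6.3.** *Fix $k\ge3$. Unless $\mathcal{NP}=\mathcal{RP}$, no randomized polynomial time algorithm samples the Tverberg $k$-colourings of every generic set within total variation distance $1/2$ of the uniform distribution.*

**PROOF.** In the preceding construction, increase $m$ until $c^n\ge4$. Up to renaming, at most $(r!)^d$ Tverberg colourings have a nonzero signal. So if $N>0$, a sample has signal zero with probability at least $1/4$. Its vertex blocks then exhibit a colouring with $K$ bichromatic edges, which can be checked directly. $\square$

**7. Discussion.** The counting reduction of Bárány and Onn loses nothing in worst-case complexity: by Theorems 5.2 and 5.3, counting for colourful linear programming reduces back to generic Tverberg counting, with three colours or in three dimensions.

Two questions remain. First, our constant $c$ is very close to $1$, and we have not determined the best one. For $k=3$, formula (5) with $\gamma=5/4$ gives a gap $a^d$ for every fixed $a<\sqrt5/2$. Second, the amplification spends new dimensions on every detector, so it says nothing about approximation in fixed dimension. Is there a fully polynomial randomized approximation scheme for the number of Tverberg colourings of a generic set in $\mathbb R^3$?

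### References

- Bárány, I., S. Onn (1997). Colourful linear programming and its relatives. *Math. Oper. Res.* **22** 550–567.
- Blagojević, M., P. V. M. Blagojević (2026). The number of Tverberg partitions beyond prime powers. arXiv:2610.32086.
- Bosboom, J., E. D. Demaine, M. L. Demaine, A. Hesterberg, R. Kimball, J. Kopinsky (2020). Path puzzles: discrete tomography with a path constraint is hard. *Graphs Combin.* **36** 251–267.
- Bukh, B., P.-S. Loh, G. Nivasch (2017). Classifying unavoidable Tverberg partitions. *J. Comput. Geom.* **8** 174–205.
- Chan, S. H., I. Pak (2024). Equality cases of the Alexandrov–Fenchel inequality are not in the polynomial hierarchy. *Forum Math. Pi* **12** e21.
- Creignou, N., M. Hermann (1996). Complexity of generalized satisfiability counting problems. *Inform. Comput.* **125** 1–12.
- Garey, M. R., D. S. Johnson (1979). *Computers and Intractability*, W. H. Freeman, San Francisco.
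- Hajiaghayi, M. (2026). Exact Tverberg partitions and colorful Carathéodory in polynomial time. arXiv:2612.17339.
- Hell, S. (2008). On the number of Birch partitions. *Discrete Comput. Geom.* **40** 586–594.
- Jaeger, F., D. L. Vertigan, D. J. A. Welsh (1990). On the computational complexity of the Jones and Tutte polynomials. *Math. Proc. Cambridge Philos. Soc.* **108** 35–53.
- Jerrum, M. R., L. G. Valiant, V. V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* **43** 169–188.
- Muroga, S. (1971). *Threshold Logic and Its Applications*, Wiley, New York.
- Onn, S. (2001). The Radon-split and the Helly-core of a point configuration. *J. Geom.* **72** 157–162.
- Pollack, R., M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* **316** 573–577.
- Sarkaria, K. S. (1992). Tverberg's theorem via number fields. *Israel J. Math.* **79** 317–320.
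- Sierksma, G. (1979). *Convexity without linearity; the Dutch cheese problem*, mimeographed notes, University of Groningen.
- Teng, S.-H. (1991). *Points, Spheres, and Separators*, Ph.D. thesis, Carnegie Mellon University.
- Tverberg, H. (1966). A generalization of Radon's theorem. *J. London Math. Soc.* **41** 123–128.
- Vučić, A., R. T. Živaljević (1993). Note on a conjecture of Sierksma. *Discrete Comput. Geom.* **9** 339–349.
- White, M. J. (2017). On Tverberg partitions. *Israel J. Math.* **219** 549–553.
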